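# Clustering with Arbitrary Symmetric Norms Under Bilu-Linial Stability

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that a single constant amount of Bilu-Linial stability makes a large family of clustering objectives exactly solvable. In this family, each cluster pays a monotone symmetric norm of the distances to its center, and the objective is a second such norm of the cluster costs. Special cases include $k$-median, $k$-center, sum-of-radii and min-load clustering. For any two norms given by value oracles, we recover the optimum of every $10^7$-stable metric instance. Here $k$ is part of the input, centers belong to their clusters, and perturbations need not be metrics. The algorithm is deterministic and runs in time polynomial in the input length and the numerical precision of the norms. In the same model we solve $2^{19}$-stable instances of generalized load balancing, where there is no triangle inequality. We also show that no amount of stability makes single-linkage, complete-linkage or nearest-center assignment correct for this family.**

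## I. Introduction

We study **$(f,g)$-clustering** under **Bilu-Linial stability** [1], the assumption that the optimal solution survives bounded multiplicative changes to the input. The cost of a cluster is an **inner norm** $f$ of the distances from its center to its points, and the objective is an **outer norm** $g$ of the $k$ cluster costs. Under such objectives a point may prefer a distant center to a close one. Gao and Reyzin [2] gave the first stability results for one of them, sum-of-radii, and observed that it lacks the center proximity property used for $k$-median. We ask whether stability gives tractability only for a few special objectives, or for all of these.

We prove that it does so for all of them, with one constant. For all monotone symmetric norms $f$ and $g$, given by value oracles, $10^7$-stable instances can be solved exactly in time polynomial in the input length and a precision parameter (Theorem III.3). That parameter is polynomially bounded for the usual norms. The main step is an exact algorithm for $2^{19}$-stable instances of **generalized load balancing** (Theorem IV.1). We have not optimized either constant, and the first cannot go below 2 unless $\mathrm{NP}=\mathrm{RP}$. A large constant does not make the instances trivial: at every level of stability, a point can be arbitrarily closer to another center than to its own (Proposition V.1).

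For $k$-median and related objectives, the stability needed for exact recovery was lowered from 3 [3] to $1+\sqrt2$ [4] and then to 2 [5], and 2 is tight for $k$-center [6]. All of these objectives assign points to their nearest centers. Gao and Reyzin [2] solved 2-stable sum-of-radii and sum-of-diameters by linkage, and Ravichandran and Reyzin [7] solved sum-of-radii at every constant stability above 1. These results have far better constants than ours, but they rely on the specific norms involved. We know of no earlier recovery result at constant stability for general norms, even when $g$ is the sum.

The $(f,g)$ framework is due to Herold, Kipouridis and Spoerhase [8]. Without stability, the best published approximation ratio we know for general $f$ and $g$ is $O(k)$ [9], the same as for min-load clustering [10]. Generalized load balancing was introduced by Deng, Li and Rabani [11], who showed that its approximability is $\Theta(\log n)$ unless $\mathrm P=\mathrm{NP}$.

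Our algorithm first finds one well-placed point in each optimal cluster. This step uses radii in the style of Mettu and Plaxton [12] and extends the merge-and-split argument of [7] to all norms. Fixing these points as centers leaves a stable load balancing instance. We solve it by repeatedly averaging a fractional assignment with the solution of a convex program, as in the Frank-Wolfe method [13]. The main new idea is to include the current assignment in the objective of that program, where it absorbs the fluctuations of a randomized rounding. The rounding then loses nothing in cost, so the error shrinks geometrically. Analyzing stable instances through rounding and iterative improvement goes back to [14], [15]. Guessing sorted vectors on a geometric grid is standard in norm minimization [11], [16].

## II. Preliminaries

The norms $f$, $f_j$ and $g$ are always monotone and invariant under permuting coordinates. We apply a norm on $\mathbb R^N$ to a nonnegative list of any length, by padding with zeros or keeping the $N$ largest entries. This is again a monotone symmetric norm. We write $(x,y)$ for the concatenation of two lists. We write $x\prec y$ if, for every $\ell$, the sum of the $\ell$ largest entries of $x$ is at most that of $y$. Let $\nu(h)$ be the value of $f$ on $h$ ones. We use the following standard facts about weak majorization [17].

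- If $x\prec y$, then $f(x)\le f(y)$ and $(x,w)\prec(y,w)$ for every list $w$. Replacing two entries of $x$ by their sum gives a list $y$ with $x\prec y$.
- The $h$ largest of $N$ entries carry at least an $h/N$ fraction of the norm. The function $\nu$ is nondecreasing and subadditive, and $\nu(h)\ge (h/N)\,\nu(N)$ for $h\le N$.

A clustering instance consists of a metric space $(P,d)$ with $n$ points and rational distances, an integer $k$, and norms $f$ and $g$. The goal is to partition $P$ into $k$ nonempty clusters so as to minimize
$$g\big(\mathrm{cost}(C_1),\dots,\mathrm{cost}(C_k)\big),\qquad \mathrm{cost}(C):=\min_{c\in C} f\big((d(c,p))_{p\in C}\big).$$
The pairs $(\ell_1,\ell_1)$, $(\ell_2,\ell_2)$, $(\ell_\infty,\ell_\infty)$, $(\ell_\infty,\ell_1)$ and $(\ell_1,\ell_\infty)$ give $k$-median, discrete $k$-means, $k$-center, sum-of-radii and min-load clustering. We write $B(x,r)$ for the closed ball of radius $r$ around $x$.

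**Definition II.1** (Stable Clustering). *A $\gamma$-perturbation of $d$ is a symmetric function $d'$ with $d\le d'\le\gamma d$. It need not be a metric. An instance is $\gamma$-stable if one partition $\mathrm{OPT}=\{C_1,\dots,C_k\}$ is the unique optimum under every $\gamma$-perturbation. The best centers may change.*

This is the model of [2], [7].

A load balancing instance has $n$ jobs, $k$ machines, rational sizes $t_{pj}>0$, an inner norm $f_j$ for each machine $j$, and an outer norm $g$. For a nonnegative $n\times k$ matrix $X$, let
$$\mathrm{load}_j(X):=f_j\big((X_{pj}t_{pj})_p\big),\qquad \Phi(X):=g\big(\mathrm{load}_1(X),\dots,\mathrm{load}_k(X)\big).$$
The function $\Phi$ is monotone, homogeneous and subadditive. A *fractional assignment* is a nonnegative matrix whose rows sum to 1, and an *assignment* is an integral one. The goal is to find an assignment minimizing $\Phi$.

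**Definition II.2** (Stable Load Balancing). *An instance is $\Gamma$-stable if one assignment is the unique optimum for all sizes $t'$ with $t\le t'\le \Gamma t$.*

Choosing $k$ centers $o_1,\dots,o_k$ in a clustering instance *induces* a load balancing instance. Its jobs are the remaining points, with $t_{pj}=d(p,o_j)$ and $f_j=f$.

Norms are given by value oracles. Oracle calls, and arithmetic and comparisons on the returned values, count as unit operations. Let $\mathbf J$ be the all-ones matrix.

**Definition II.3** (Precision). *A load balancing instance has precision $\kappa\ge1$ if, for all integer matrices $0\le X\le Y\le 4\mathbf J$, the difference $\Phi(Y)-\Phi(X)$ is either zero or at least $2^{-\kappa}\Phi(\mathbf J)$. A clustering instance has precision $\kappa$ if all its induced instances do.*

Our algorithms receive a valid integer $\kappa$ with the input. If the oracles return rationals of polynomial length, then $\kappa$ is polynomial and our time bounds also hold for bit operations. The precision is also polynomial for any combination of $\ell_a$ norms, with $a$ a fixed integer or $\infty$, and ordered weighted norms with rational weights. Indeed, the sorted load vectors of $X$ and $Y$ compare entrywise, and two unequal loads differ by at least an inverse exponential in the input length.

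Throughout the paper, except in Section V, we fix $\gamma=10^7$ and $\Gamma=2^{19}$. Note that $17\Gamma\le\gamma$.

## III. Algorithm for Norm Clustering Under Stability

In this section we derive structural properties of stable instances and use them to reduce clustering to load balancing. We assume $1<k<n$, since the other cases are trivial.

### A. Consequences of Stability

A *medoid* of a set $C$ is a point $o\in C$ minimizing $\sum_{p\in C}d(o,p)$. We call $o\in C$ *central* in $C$ if, for every $c\in C\setminus\{o\}$, at least a quarter of the points of $C\setminus\{o,c\}$ are at distance at least $d(o,c)/4$ from $c$. Neither notion depends on the norms.

**Lemma III.1** (Central points). *Let $o$ and $c$ be distinct points of $C$, and let $D=C\setminus\{o,c\}$.*

1) *If $o$ is a medoid, then at least a third of the points of $D$ are at distance at least $d(o,c)/4$ from $c$. In particular, medoids are central.*
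2) *If $o$ is central, then $(d(o,p))_{p\in D}\prec 17\,(d(c,p))_{p\in D}$.*

*Proof.* Let $s=d(o,c)$.

1) The numbers $d(c,p)-d(o,p)$ for $p\in D$ have a nonnegative sum. Each is at most $s$, and those with $d(c,p)<s/4$ are less than $-s/2$. So the latter make up at most two thirds of $D$.

2) The mean of $d(c,p)$ over $D$ is at least $s/16$, so the $\ell$ largest of these distances sum to at least $\ell s/16$. The claim follows from $d(o,p)\le s+d(c,p)$. ☐

Fix a medoid $m_j$ of each optimal cluster $C_j$. Let $n_j=|C_j|$, and let $a_p=d(p,m_j)$ for $p\in C_j$. Define
$$L:=\max_j f\big((a_p)_{p\in C_j}\big)>0,\qquad R_j:=L/\nu(n_j).$$
If $h$ points of $C_j$ have $a_p\ge r>0$, then
$$r\,\nu(h)\le L,\quad\text{and hence}\quad h\le n_jR_j/r. \tag{1}$$

**Lemma III.2** (Clustering properties from stability). *A $\gamma$-stable instance has the following properties.*

1) *If $o_j$ is central in $C_j$ for every $j$, then the instance induced by $o_1,\dots,o_k$ is $\Gamma$-stable, and its optimum is $\mathrm{OPT}$.*
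2) *If $p$ and $q$ lie in different optimal clusters, then $d(p,q)>(\Gamma-1)\min(a_p,a_q)$.*
3) *If $i\ne j$, then $d(m_i,m_j)>10^5\max(R_i,R_j)$.*

*Proof.*

1) Given sizes $t\le t'\le\Gamma t$, set $d'(p,o_j)=t'_{pj}$ for every job $p$ and every $j$. Set $d'=\gamma d$ on all other pairs.

Let $c\in C_j\setminus\{o_j\}$. The lists of $d'$-distances from $o_j$ and from $c$ to the rest of $C_j$ share the entry $d'(o_j,c)$. By Lemma III.1 and $17\Gamma\le\gamma$, the other entries for $o_j$ are majorized by the other entries for $c$. Thus $o_j$ is a best center of $C_j$ under $d'$. So the cost of $\mathrm{OPT}$ under $d'$ equals the cost of its assignment under $t'$.

Any other assignment defines a different partition, and costs at least as much under $t'$ as that partition does under $d'$. By stability it is strictly worse.

2) Let $p\in C_i$ and $q\in C_j$. The claim is trivial if $p=m_i$ or $q=m_j$. Otherwise, suppose it fails. Then $d(q,m_i)\le\Gamma a_p$ and $d(p,m_j)\le\Gamma a_q$. In the instance induced by the medoids, multiply $t_{pi}$ and $t_{qj}$ by $\Gamma$. Exchanging $p$ and $q$ now raises neither load, which contradicts property 1.

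3) We construct a perturbation under which splitting one cluster pays for merging any two nearby clusters.

*The split.* Let $C$ be a cluster attaining $L$, with medoid $m$ and size $N\ge2$. Order its points as $p_1,p_2,\dots$ by nonincreasing $a_p$. Let $h$ be the largest index with $h\le\lceil N/8\rceil$ and $\nu(N)a_{p_h}\ge L/2$. The index 1 qualifies. Put
$$A=\{p_1,\dots,p_h\},\qquad c=p_h,\qquad A'=C\setminus A,$$
so that $m\in A'$. We have $f((a_p)_{p\in A})\ge L/8$. This is immediate if $h=\lceil N/8\rceil$. Otherwise it follows from $f((a_p)_{p\in A'})\le\nu(N)a_{p_{h+1}}<L/2$.

Let $d'$ multiply all distances inside $C$ by $\gamma$, except those from $c$ to $A$ and those from $m$ to $A'$. All other distances are unchanged.

*The cost of $C$ under $d'$ is at least $\gamma L/40$.* For $x\in C$, let $G_x$ be the $f$-norm of the original lengths of the stretched pairs at $x$. It suffices to show $G_x\ge L/40$ for every $x$.

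- For $x=m$, the pairs to $A$ are stretched, so $G_m\ge L/8$.
- For $x=c$, the pairs to $A'$ are stretched. By Lemma III.1, at least $1+(N-2)/3-(h-1)\ge N/5$ points of $A'$, counting $m$, are at distance at least $a_c/4$ from $c$. So $G_c\ge a_c\nu(N)/20\ge L/40$.
- For $x\in A'\setminus\{m\}$, only the pair $\{x,m\}$ is not stretched. Lemma III.1 gives $f((a_p)_{p\in C\setminus\{x,m\}})\le17G_x$. This list contains $a_c\ge a_x$, so $L\le34G_x$.
- For $x\in A\setminus\{c\}$, only the pair $\{x,c\}$ is not stretched. Since $d(x,c)\le2d(x,m)$, we have $f((d(x,p))_{p\in C\setminus\{x,m\}})\le2G_x$. Lemma III.1 gives $L\le34G_x+\nu(1)a_x\le35G_x$.

*The merge.* Assume $n_i\le n_j$, so that $R_i\ge R_j$. Split $C$ into $A$ and $A'$, and then merge the parts containing $m_i$ and $m_j$. This gives a partition into $k$ clusters that differs from $\mathrm{OPT}$.

Under $d'$, the set $A$ costs at most $2L$ with center $c$, because $d(c,p)\le2a_p$ on $A$. The set $A'$ costs at most $L$ with center $m$. The merged part costs at most $2L+d(m_i,m_j)\nu(n_i)$ with center $m_j$. All other clusters keep their costs.

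If $5L+d(m_i,m_j)\nu(n_i)\le\gamma L/40$, then the new cost vector is majorized by that of $\mathrm{OPT}$ under $d'$. This contradicts stability. Hence $d(m_i,m_j)>(\gamma/40-5)R_i>10^5R_i$. ☐

### B. Algorithm for Stable Instances

Property 3 separates the medoids, although points of one cluster can still lie very close to another cluster. Algorithm 1 finds a ball that nearly coincides with each optimal cluster and takes its medoid.

> **Algorithm 1: Stable $(f,g)$-clustering**
>
> **for** each $\hat L=2^i\nu(1)d(x,y)$ with $x\ne y$ and $0\le i\le\lceil\log_2n\rceil$ **do**
>
> 1. For each $x\in P$, compute $r(x)=\min\{r>0: r\,\nu(|B(x,r)|)\ge2\hat L\}$.
> 2. Scan $P$ by nondecreasing $r(x)$. Select $x$ unless a selected point lies within $4r(x)$ of it.
> 3. For each selected point $y$, take a medoid of $B(y,102\,r(y))$.
> 4. If this gives exactly $k$ distinct points, run Algorithm 2 on the instance they induce and record the partition.
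>
> **return** the cheapest recorded partition.

**Theorem III.3** (Algorithm for norm clustering). *Let $f$ and $g$ be any monotone symmetric norms given by value oracles. Algorithm 1 finds the optimal clustering of every $10^7$-stable instance. Its running time is polynomial in the input length and the precision $\kappa$, with a degree that does not depend on $k$, $f$ or $g$.*

*Proof.* Let $d_h(x)$ be the distance from $x$ to its $h$-th nearest point, counting $x$ itself. Then $r(x)=\min_h\max\{d_h(x),2\hat L/\nu(h)\}$, so the time bound follows from Theorem IV.1 below.

If $s$ is the largest $a_p$ in a cluster attaining $L$, then $s\nu(1)\le L\le ns\nu(1)$. So some iteration has $L\le\hat L\le2L$. We show that this iteration finds one central point in each optimal cluster. The theorem then follows from property 1 and Theorem IV.1.

*Step 1: The radii.* By (1), the ball $B(m_j,5R_j)$ has at least $4n_j/5$ points. Since $5R_j\cdot\frac45\nu(n_j)=4L\ge2\hat L$, we get $r(m_j)\le5R_j$.

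Next we claim that every point $x$ has a *type* $j$ with
$$d(x,m_j)\le2r(x)\qquad\text{and}\qquad R_j\le r(x).$$
Let $r=r(x)$. By property 2, the points of $B(x,r)$ with $a_p>r$ all lie in one cluster. By (1), their number $h$ satisfies $r\nu(h)\le L$. By subadditivity, the number $h'$ of remaining points in the ball satisfies $r\nu(h')\ge L$.

The medoids of the clusters of these $h'$ points are within $2r$ of $x$. If the points all lie in one cluster $C_j$, then $r\nu(n_j)\ge L$, so $R_j\le r$. Otherwise two such medoids are within $4r$ of each other, and property 3 gives $R_j\le r$ for either one. This proves the claim. Fix one type for each point.

*Step 2: The selected points.* If $y$ precedes $x$ in the scan and has the same type, then $d(x,y)\le4r(x)$. So at most one point of each type is selected.

Conversely, for each $j$, the point $m_j$ is either selected or blocked by an earlier selected point. In both cases some selected $y$ has $r(y)\le5R_j$ and $d(y,m_j)\le20R_j$. Its type $i$ satisfies $d(m_i,m_j)\le30R_j$, so $i=j$ by property 3. Thus exactly $k$ points are selected, one of each type. The ball $Q$ of radius $102\,r(y)$ around the selected point $y$ of type $j$ satisfies
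$$B(m_j,100R_j)\subseteq Q\subseteq B(m_j,520R_j).$$

*Step 3: The ball $Q$ is almost $C_j$.* By (1), $|C_j\setminus Q|\le n_j/100$. By property 3, each $q\in Q\setminus C_j$ has $a_q>1000R_j$. These points are within $1040R_j$ of one another, so by property 2 they lie in a single cluster. By (1), their number $h$ satisfies $\nu(h)\le\nu(n_j)/1000$. Hence $|Q\setminus C_j|\le n_j/100$.

*Step 4: A medoid $o$ of $Q$ is central in $C_j$.* If $n_j<100$, then $Q=C_j$ and we are done. Assume $n_j\ge100$. By Lemma III.1 and Step 3, for each $c\in Q\setminus\{o\}$, at least
$$\frac{0.99n_j-2}{3}-0.01n_j\ \ge\ \frac{n_j}{4} \tag{2}$$
points of $(Q\cap C_j)\setminus\{o,c\}$ are at distance at least $d(o,c)/4$ from $c$.

Suppose $o\notin C_j$. Let $p$ maximize $a_p$ over $Q\cap C_j$. Then $a_o>a_p$, so property 2 gives $d(o,m_j)>(\Gamma-2)a_p\ge4a_p$. No point of $Q\cap C_j$ is then at distance $d(o,m_j)/4$ or more from $m_j$, which contradicts (2) for $c=m_j$. So $o\in C_j$.

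Now (2) is the centrality condition for $c\in Q\cap C_j$. If $o\ne m_j$, then (2) with $c=m_j$ and (1) give $a_o\le16R_j$. This bound is trivial if $o=m_j$.

Finally, let $c\in C_j\setminus Q$, so that $a_c>100R_j$. By (1), at least $n_j/2-1\ge n_j/4$ points $p\in C_j\setminus\{o\}$ have $a_p<2R_j$. Each of them satisfies
$$d(c,p)\ge a_c-2R_j\ge(a_c+16R_j)/4\ge d(o,c)/4.$$
Hence $o$ is central in $C_j$. ☐

## IV. Algorithm for Load Balancing Under Stability

In this section we prove the following theorem. It makes no metric assumption and allows each machine its own inner norm.

**Theorem IV.1** (Algorithm for load balancing). *Let $f_1,\dots,f_k$ and $g$ be any monotone symmetric norms given by value oracles. On every instance, Algorithm 2 returns an assignment in time polynomial in the input length and the precision $\kappa$. If the instance is $2^{19}$-stable, this assignment is optimal.*

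### A. Consequences of Stability

Let $\sigma$ be the optimal assignment of a $\Gamma$-stable instance, and let $\mathrm{opt}$ be its cost. A pair $(p,j)$ is *right* if $j=\sigma(p)$, and *wrong* otherwise. For a vector $u\ge0$ indexed by jobs, let $u^*$ be the matrix with $u_p$ on the right pair of $p$ and zeros elsewhere. Scalars stand for constant vectors, and $1_W$ is the indicator vector of $W$. Define
$$\Psi(u):=\Phi(u^*),\qquad H(u):=\Psi(1+u)-\mathrm{opt}.$$
Thus $H(u)$ is the increase in the cost of $\sigma$ when each job $p$ grows by a factor $1+u_p$. The function $H$ is monotone and convex with $H(0)=0$. In particular, $H(\lambda u)\le\lambda H(u)$ for $0\le\lambda\le1$.

The next lemma is our only use of stability in this section. It generalizes the argument in [2] that a stretched cluster can absorb a nearby point for free. The matrix $X$ may omit jobs or use them several times.

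**Lemma IV.2** (Wrong pairs are expensive). *Let $X$ have entries in $[0,31]$, and let $v_p=X_{p\sigma(p)}$. Let $W(X)$ be the set of jobs $p$ with $X_{pj}\ge1$ for some wrong pair $(p,j)$. Then*
$$\Psi\big(1+v+(\Gamma-32)1_{W(X)}\big)\le\mathrm{opt}+\Phi(X),$$
*and the inequality is strict if $W(X)\neq\emptyset$.*

*Proof.* Multiply the size of each right pair by the corresponding entry of $1+v+(\Gamma-32)1_{W(X)}$, which lies in $[1,\Gamma]$. The left side is the new cost of $\sigma$. Now move each $p\in W(X)$ to a wrong machine $j$ with $X_{pj}\ge1$. Measured in the original sizes, the resulting matrix is at most $1^*+X$, so it costs at most $\mathrm{opt}+\Phi(X)$. The claim follows from stability. ☐

### B. A Convex Program

Lemma IV.2 does not penalize a small fraction of a wrong pair, and such fractions can be very cheap. Our program therefore allows a job to be used fractionally only on a machine that already holds half of it. Every other use must reserve a full-size slot. We begin with a small family of slot patterns.

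**Lemma IV.3** (Profiles). *Given a finite set $T$ of positive numbers and an integer $N$, we can list a family $\mathcal R(T,N)$ of at most $4|T|N^2+1$ nonincreasing lists of length $N$, including the zero list, with the following property. For every nonincreasing list $a$ of at most $N$ numbers from $T$, some $\pi\in\mathcal R(T,N)$ satisfies $a\le\pi$ entrywise and $\pi\prec5a$.*

*Proof.* For each $\tau\in T$, include all nonincreasing lists that are constant on each index block $[2^s,2^{s+1})$ and take values in $\{\tau2^{-h}:0\le h\le\lceil\log_2N\rceil\}$. There are at most $2^{\lfloor\log_2N\rfloor+1+\lceil\log_2N\rceil}\le4N^2$ of them.

If $a$ is empty, take the zero list. Otherwise pad $a$ with zeros and take $\tau=a_1$. On block $s$, use $a_{2^s}$ rounded up to an allowed value. Then $a_i\le\pi_i\le2a_{\lceil i/2\rceil}+a_1/N$. Summing over $i\le\ell$ gives $\pi\prec5a$. ☐

The *inner profiles* of machine $j$ are the lists in $\mathcal R(\{t_{pj}\}_p,n)$. The *outer profiles* are the lists in $\mathcal R(T,k)$, where $T$ consists of the positive values $f_j(\pi)$ over all machines $j$ and their inner profiles $\pi$.

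Fix a fractional assignment $z$, and let $b_j=\mathrm{load}_j(z)$. Job $p$ is *heavy* on $j$ if $z_{pj}\ge1/2$. An inner profile $\pi$ of $j$ is *small* if $f_j(\pi)\le10b_j$, and *large* otherwise.

A set of jobs that are not heavy on $j$ *fits* $\pi$ if its jobs can be matched to distinct entries of $\pi$, each at least the size of its job on $j$. Let $Q_{j\pi}$ be the convex hull of the indicator vectors of these sets. It is a projection of a bipartite matching polytope, so the condition $x\in\omega Q_{j\pi}$ has a linear description of polynomial size in $(x,\omega)$ and auxiliary variables.

For an outer profile $\theta$, the program $\mathrm{CP}(z,\theta)$ has the following variables and constraints.

1) For each machine $j$ and small profile $\pi$, there is a weight $\omega_{j\pi}\ge0$, with $\sum_\pi\omega_{j\pi}=1$. There are also a vector $x^{j\pi}\in\omega_{j\pi}Q_{j\pi}$ and a vector $y^{j\pi}$ with entries in $[0,\omega_{j\pi}]$, supported on the jobs heavy on $j$.

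2) For each machine $j$, large profile $\pi$, and index $s$ with $\theta_s\ge f_j(\pi)$, there are a weight $\omega_{j\pi s}\ge0$ and a vector $x^{j\pi s}\in\omega_{j\pi s}Q_{j\pi}$. These weights sum to at most 1 for each $j$, and to at most 1 for each $s$.

3) The matrix $\bar z$ whose $j$-th column is $\sum_\pi(y^{j\pi}+x^{j\pi})+\sum_{\pi,s}x^{j\pi s}$ is a fractional assignment.

The objective is to minimize the convex function
$$V:=g\big(14b+\varphi,\ 7\theta\big),\qquad \varphi_j:=\sum_{\pi\text{ small}}f_j\big((y^{j\pi}_pt_{pj})_p,\ \omega_{j\pi}\pi\big).$$
Here $g$ is applied to a list of $2k$ numbers. The *deficit* of $z$ is the vector $u$ with $u_p=1-z_{p\sigma(p)}$. We write $\bar u$ for the deficit of $\bar z$.

**Lemma IV.4** (The program has a cheap solution). *For some outer profile $\theta$, the program $\mathrm{CP}(z,\theta)$ has a solution with $V\le14\Phi(z)+\mathrm{opt}+H(350u)$.*

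*Proof.* Let $U$ be the set of jobs that are not heavy on their right machine, so that $1_U\le2u$. Let $U_j=U\cap\sigma^{-1}(j)$, and let $G_j$ be the load of $U_j$ alone on $j$. Let $\pi_j$ be the profile that Lemma IV.3 gives for the sizes of $U_j$, so that $f_j(\pi_j)\le5G_j$. Put $F_j=\mathrm{load}_j\big((1+175\cdot1_U)^*\big)$.

On each machine $j$ we give weight 1 to a single small profile, and its vector $y$ is the indicator of $\sigma^{-1}(j)\setminus U_j$.

If $\pi_j$ is small, we use $\pi_j$ with $x=1_{U_j}$. Majorization gives $\varphi_j\le F_j$.

If $\pi_j$ is large, we use the zero profile. Since $y$ is at most twice the $j$-th column of $z$, we have $\varphi_j\le2b_j\le f_j(\pi_j)/5\le G_j$. Therefore
$$\varphi_j+35f_j(\pi_j)\le176G_j\le F_j.$$

Let $a$ be the sorted list of the values $f_j(\pi_j)$ for the large $\pi_j$, and let $\theta$ be its outer profile. Each such machine can be given its own index $s$ with $\theta_s\ge f_j(\pi_j)$. We set $\omega_{j\pi_js}=1$ and $x^{j\pi_js}=1_{U_j}$.

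This solution is feasible, and $\bar z$ is the assignment $\sigma$. Moreover,
$$(14b+\varphi,\,7\theta)\prec(14b+\varphi,\,35a)\prec14b+F.$$
Hence $V\le14g(b)+g(F)\le14\Phi(z)+\Psi(1+350u)$. ☐

Feasibility in this proof does not use stability, so some $\mathrm{CP}(z,\theta)$ is feasible on every instance. The next lemma is used only in the analysis. Its first property must hold in every outcome, and the term $14b$ in the objective is what makes this possible.

**Lemma IV.5** (Rounding without loss). *For every feasible solution of $\mathrm{CP}(z,\theta)$ with value $V$, there is a random matrix $X$ with entries in $[0,31]$ such that:*

1) *$\Phi(X)\le V$ in every outcome;*
2) *$\mathbb E[X]\ge14z+\bar z$;*
3) *$\Pr[p\in W(X)]\ge\bar u_p/10$ for every job $p$.*

*Proof.* The machines make their choices independently, in two independent phases.

*Small profiles.* Machine $j$ picks a small profile $\pi$ with probability $\omega_{j\pi}$. It then picks a set $S_j$ that fits $\pi$, with marginals $x^{j\pi}/\omega_{j\pi}$. Put
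$$y=y^{j\pi}/\omega_{j\pi},\qquad c_j=f_j\big((y_pt_{pj})_p,\ \pi\big).$$
Then $0\le c_j\le2b_j+10b_j$ and $\mathbb E[c_j]=\varphi_j$. Define
$$\lambda_j=14+(\varphi_j-c_j)/b_j.$$
If $b_j=0$, then $c_j=\varphi_j=0$ and we set $\lambda_j=14$. In all cases $\lambda_j\in[2,26]$ and $\mathbb E[\lambda_j]=14$.

The $j$-th column of $X$ starts as $\lambda_jz_{\cdot j}+y+1_{S_j}$. The vectors $y$ and $1_{S_j}$ have disjoint supports, so the load of this column is at most
$$\lambda_jb_j+c_j=14b_j+\varphi_j.$$

*Large profiles.* We use a simple form of contention resolution [18]. Machine $j$ proposes $(\pi,s)$ with probability $\omega_{j\pi s}/2$, and otherwise proposes nothing. A proposal comes with a set $T_j$ that fits $\pi$ and has marginals $x^{j\pi s}/\omega_{j\pi s}$.

The proposal is accepted if no other machine proposes the index $s$. Given the proposal, this has probability at least $1/2$. On acceptance we add $4\cdot1_{T_j}$ to column $j$. Since $\pi$ is large, the load of $j$ is then at most
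$$26b_j+4f_j(\pi)\le7f_j(\pi)\le7\theta_s.$$

All entries of $X$ are at most $26+1+4=31$. We now verify the three properties.

1) The $k$ loads are bounded by $k$ distinct entries of the list $(14b+\varphi,7\theta)$.

2) In expectation, the first phase contributes $14z_{\cdot j}+\sum_\pi(y^{j\pi}+x^{j\pi})$ to column $j$. The second contributes at least $4\cdot\frac12\cdot\frac12\sum_{\pi,s}x^{j\pi s}$.

3) Let $w=\Pr[p\in W(X)]$. If $p$ is heavy on a wrong machine, then $w=1$, because $\lambda_j\ge2$. Otherwise $\bar u_p=\alpha+\beta$, where $\alpha$ and $\beta$ are the total masses of $p$ on wrong machines in the vectors $x^{j\pi}$ and $x^{j\pi s}$, respectively. Independence in the first phase gives $w\ge1-e^{-\alpha}\ge\alpha/2$.

For a wrong machine $j$, consider the event that $j$ proposes $(\pi,s)$ with $p\in T_j$, while no other machine proposes $s$ or a set containing $p$. These events are disjoint over $(j,\pi,s)$, and each implies $p\in W(X)$. Let $\xi_i$ be the probability that machine $i$ proposes $s$ or a set containing $p$. Then $\xi_i\le1/2$ and $\sum_i\xi_i\le1$, so
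$$\prod_{i\neq j}(1-\xi_i)\ge4^{-\sum_i\xi_i}\ge\tfrac14.$$
The event therefore has probability at least $x^{j\pi s}_p/8$, and $w\ge\beta/8$. Altogether, $\bar u_p\le2w+8w$. ☐

### C. Algorithm for Stable Instances

Let $e_{pj}$ denote the matrix with a single 1 in position $(p,j)$.

> **Algorithm 2: Stable load balancing**
>
> Set $z=\mathbf J/k$ and $\Delta=1500\,\Phi(\mathbf J)$.
>
> **repeat** $30(\kappa+13)$ times
>
> 1. Solve each feasible $\mathrm{CP}(z,\theta)$ to additive error $\Delta/4$. Let $\bar z$ come from the solution of least value.
> 2. Set $z\leftarrow(14z+\bar z)/15$ and $\Delta\leftarrow29\Delta/30$.
>
> Assign each job that is heavy on some machine to such a machine. Let $Z$ be the 0/1 matrix of this partial assignment.
>
> Assign each remaining job $p$ to a machine $j$ minimizing $\Phi(Z+e_{pj})$, keeping $Z$ fixed.

**Lemma IV.6** (The error contracts). *On a $\Gamma$-stable instance, the following hold initially and after every iteration, where $u$ is the deficit of $z$:*
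$$\Phi(z)\le\mathrm{opt}+\Delta,\qquad H(1500u)\le\Delta.$$

*Proof.* Initially $\Phi(z)\le\Phi(\mathbf J)$ and $H(1500u)\le\Psi(1500u)\le1500\,\Phi(\mathbf J)$.

Suppose both bounds hold before an iteration. Then $H(350u)\le\Delta/4$. By Lemma IV.4, the chosen solution has value
$$V\le15\,\mathrm{opt}+14.5\Delta.$$
Let $X$ be the random matrix of Lemma IV.5. By convexity, $\Phi(14z+\bar z)\le\mathbb E[\Phi(X)]\le V$. Dividing by 15 proves the first bound for the new $z$ and $\Delta$.

For the second bound, apply Lemma IV.2 to every outcome of $X$ and take expectations. By Lemma IV.5, the expected argument of $\Psi$ is at least
$$1+14(1-u)+(1-\bar u)+\frac{\Gamma-32}{10}\,\bar u\ \ge\ 16-14u+51000\,\bar u.$$
Convexity and monotonicity of $\Psi$ give
$$\Psi(16-14u+51000\,\bar u)\le\mathrm{opt}+V.$$
We add the inequality $\Psi(1+14u)\le\mathrm{opt}+\Delta$ and use subadditivity to obtain
$$\Psi(17+51000\,\bar u)\le17\,\mathrm{opt}+15.5\Delta.$$
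Dividing by 17 gives $H(3000\bar u)\le\Delta$, and hence $H(1500\bar u)\le\Delta/2$. The new deficit is $u'=(14u+\bar u)/15$, so
$$H(1500u')\le\frac{14\Delta+\Delta/2}{15}=\frac{29}{30}\Delta.\qquad ☐$$

*Proof of Theorem IV.1.* *Running time.* We use the following standard consequence of the ellipsoid method [19, Theorem 4.3.13 and Chapter 6]. Suppose a $K$-Lipschitz convex function is given by a value oracle, and a nonempty rational polytope is given by linear inequalities. Then a rational point of the polytope with value within $\varepsilon$ of the minimum can be found in time polynomial in the length of the description and $\log(K/\varepsilon)$.

There are polynomially many programs, each of polynomial size, and their feasibility is decided by linear programming. Their objectives have $K\le\mathrm{poly}(n,k)\,\Phi(\mathbf J)$, and we need $\varepsilon\ge2^{-O(\kappa)}\Phi(\mathbf J)$. The constraints depend on $z$ only through the lists of heavy pairs and small profiles. So each $\bar z$ has polynomial length, and the length of $z$ stays polynomial.

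*Correctness.* Let $\eta=2^{-\kappa}\Phi(\mathbf J)$. Since $(29/30)^{30}<1/2$, the loop ends with $\Delta<\eta/4$.

Suppose that at this point a job $p$ is heavy on a wrong machine $j$. Then $4\cdot1^*+e_{pj}\le2z+2(1+u)^*$, and Lemma IV.6 gives
$$\Phi(4\cdot1^*+e_{pj})\le4\,\mathrm{opt}+4\Delta<4\,\mathrm{opt}+\eta.$$
On the other hand, Lemma IV.2 applied to this matrix shows that its cost is strictly greater than $4\,\mathrm{opt}=\Phi(4\cdot1^*)$. This contradicts the definition of precision. So every pair in $Z$ is right.

Let $U$ be the set of remaining jobs, so that $Z=(1-1_U)^*$ and $1_U\le2u$. Then $H(1_U)\le\Delta<\eta$, and the definition of precision forces $H(1_U)=0$. By subadditivity,
$$\Psi(2-1_U)\ge\Psi(3)-\Psi(1+1_U)=2\,\mathrm{opt}.$$
Let $p\in U$. If $(p,j)$ is right, then $\Phi(Z+e_{pj})\le\mathrm{opt}$. If $(p,j)$ is wrong, then Lemma IV.2 gives
$$\Phi(Z+e_{pj})>\Psi(2-1_U)-\mathrm{opt}\ge\mathrm{opt}.$$
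So the last step also places every remaining job on its right machine. ☐

## V. Limits of Stability

### A. Failure of Linkage and Nearest-Center Assignment

The algorithms of [2] merge nearby clusters, and the algorithm of [5] cuts a minimum spanning tree. The next example shows that neither approach extends to our family at any level of stability.

**Proposition V.1.** *Let $f=\ell_2$, $g=\ell_1$ and $k=2$. For every $\gamma>1$ and $0<\delta<1/(4\gamma)$, there is a $\gamma$-stable instance in which some point is more than $1/\delta$ times farther from its own center than from the other center. On this instance single-linkage and complete-linkage both fail, and one optimal cluster is disconnected in every minimum spanning tree.*

*Proof.* Take sets $A_1$ and $A_2$ of $N+1$ points each, and one more point $q$. Distances are $1/(4\gamma)$ within $A_1$, $\varepsilon$ within $A_2$, and 1 between the two sets. The point $q$ is at distance $\delta$ from each point of $A_2$ and $1+\delta$ from each point of $A_1$. Choose $N$ so that $8\gamma^3/\sqrt N<\delta/2$. Then choose $\varepsilon>0$ so that
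$$\zeta:=\gamma\varepsilon\sqrt N<\min\{\delta/2,\ 1/(3\sqrt N)\}.$$
These distances form a metric. Both linkage algorithms put $q$ with $A_2$, and no minimum spanning tree joins $q$ directly to $A_1$. It remains to show that $\{A_1\cup\{q\},A_2\}$ is the unique optimum under every $\gamma$-perturbation.

Fix a perturbation. For $c\in A_1$, let $S_c$ and $S_c'$ be the costs of $A_1$ and $A_1\cup\{q\}$ with center $c$. Then
$$\frac{\sqrt N}{4\gamma}\le S_c\le\frac{\sqrt N}{4},\qquad S'_c\le S_c+\frac{(2\gamma)^2}{2S_c}<S_c+\frac\delta2.$$
So for every $c\in A_1$, our partition costs at most $S_c'+\zeta<S_c+\delta<\sqrt{N+1}$.

Consider a different partition with its best centers. If neither center or both centers lie in $A_1$, then $N+1$ points are at distance at least 1 from their centers, and the cost is at least $\sqrt{N+1}$. So assume that exactly one center $c$ lies in $A_1$. There are three cases.

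- If $h\ge1$ points of $A_1$ join the other center, the cost is at least $S_c-\sqrt h/4+\sqrt h>S_c+\delta$.
- If all of $A_1$ joins $c$ but $q$ does not, the cost is at least $S_c+\delta$, unless $q$ is a singleton. In that case it is at least $\sqrt{N+1}$.
- If all of $A_1\cup\{q\}$ joins $c$, then so does some point of $A_2$. The cost is at least $\sqrt{(S_c')^2+1}\ge S_c'+1/(3\sqrt N)>S_c'+\zeta$.

In each case the competing partition is strictly worse. ☐

### B. Hardness and Open Questions

The constant in Theorem III.3 cannot be taken below 2. Our family contains $k$-center, and for every $\epsilon>0$, no polynomial-time algorithm solves $(2-\epsilon)$-stable $k$-center instances unless $\mathrm{NP}=\mathrm{RP}$ [6].

We do not know whether 2 suffices for all pairs of norms. Our proofs use perturbations that violate the triangle inequality, so we also leave open whether stability under metric perturbations is enough. Finally, our theorem concerns distances to a center. It would be interesting to prove its analogue for arbitrary norms of all pairwise distances within a cluster, a family that contains sum-of-diameters.
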